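# Each Change of Step Size Costs a Logarithm: Viscosity Approximation for Split Feasibility and Fixed Point Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Abstract—**We determine how variable step sizes affect the viscosity method of Nimana and Petrot when the second inclusion is a convex constraint $Ax\in Q$. We use the weights $\beta/(n+\beta)$, step sizes in a compact subinterval of $(0,1/\|A\|^2)$, and nonexpansive mappings whose successive differences are $O(n^{-2})$. Over normalized problems, the worst residual of the $N$th iterate has order $N^{-1/2}(\log N)^K$ if the step size changes a fixed number $K$ of times. For monotone step sizes it is $N^{-1/2}\exp(\Theta(\sqrt{\log N}))$. For step sizes of bounded $p$-variation it is $N^{-1/2}\exp(\Theta((\log N)^{p/(p+1)}))$ if $1\le p\le2$, and $N^{-1/p+o(1)}$ if $p>2$. The upper bounds need no modulus of convergence for the step sizes. The lower bounds use one orthogonal operator and one subspace of an infinite-dimensional Hilbert space.**

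Index Terms—**Split feasibility problem, split variational inclusion, viscosity approximation, variable step sizes, asymptotic regularity, lower bounds.**

## I. Introduction

The split feasibility problem of Censor and Elfving [6] asks for a point of a closed convex set whose image under a bounded linear operator $A:H_1\to H_2$ lies in a closed convex set $Q$. Byrne [5] solved it by the CQ-algorithm. Moudafi [15] replaced the two sets by the zero sets of monotone operators, and Kazmi and Rizvi [10] added a fixed point constraint, which they treated by viscosity approximation [14].

Nimana and Petrot [16] passed to countably many nonexpansive mappings and to variable step sizes. For maximal monotone $B_1,B_2$ and a contraction $f$, their scheme is

$$u_n=J_\lambda^{B_1}\big(x_n+\gamma_nA^*(J_\lambda^{B_2}-I)Ax_n\big),\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_nu_n. \tag{1}$$

Here $\{T_n\}$ satisfies the AKTT-condition of [1]. They state strong convergence for arbitrary $\gamma_n\in(0,1/\|A\|^2)$.

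Some lower bound on the steps is needed. On the real line, take $A=T_n=I$, $B_1=0$, $J_\lambda^{B_2}=0$, $f\equiv1$ and summable $\gamma_n$. Then $x_n\to1$, while the only solution is $0$. Moreover, Step 2 of the proof in [16] estimates $\|x_{n+1}-x_n\|$ as if $\gamma_n$ were constant. This raises the question of what a change of step size really costs.

For a constant step and a single mapping, the answer is known. Sabach and Shtern [18] proved $\|x_{n+1}-x_n\|=O(1/n)$ for suitable weights, and Lieder [13] found the sharp residual bound for a constant anchor. A standard descent inequality then bounds the residuals of the separate constraints by $O(n^{-1/2})$.

For variable steps it is customary to assume $\sum|\gamma_{n+1}-\gamma_n|<\infty$, as Boţ and Meier [4] do. The closest quantitative results are those of Cheval [7], Firmino and Leuştean [8], and Leuştean and Pinto [12], for related iterations in more general spaces. Their rates depend on a Cauchy modulus of the series of parameter differences. They therefore give no decay at time $N$ if a jump may occur shortly before $N$. Sulaver [19] obtains rates for a countable family under an additional error bound.

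In the present paper we take $B_2=N_Q$, the normal cone of $Q$. We prove rates that depend only on the size of the variation of $\{\gamma_n\}$, together with matching lower bounds. To our knowledge, neither was known. The exponent $1/2$ survives every step size sequence of finite quadratic variation, but the order $N^{-1/2}$ is lost after one change.

The upper bounds compare the iteration with its own translates at all dyadic lags, in the manner of the classical Besov embeddings. The lower bounds make the fixed point mapping act as a chain of filters. These filters are the polynomials that Fejér used to construct divergent Fourier series [20, Ch. VIII].

## II. Preliminaries

Fix $0<a<b<1$, an integer $\beta\ge2$, and numbers $D\ge0$ and $V_0>0$. The letters $c,C$ denote positive constants that depend only on these parameters and may change from line to line. Throughout,

$$\alpha_n=\frac{\beta}{n+\beta},\qquad \gamma_n\in[a,b].$$

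The data of (1) are called ***admissible*** if:

(i) $H_1,H_2$ are real Hilbert spaces, $\|A\|\le1$, $\lambda>0$, $B_1$ is maximal monotone, and $B_2=N_Q$ for a nonempty closed convex set $Q$;

(ii) each $T_n$ is nonexpansive, and $f$ is a $(1-2/\beta)$-contraction;

(iii) there is $z\in\bigcap_n\mathrm{Fix}(T_n)$ with $0\in B_1z$, $Az\in Q$, $\|x_1-z\|\le1$ and $\|f(z)-z\|\le2/\beta$;

(iv) $\|T_{n+1}x-T_nx\|\le Dn^{-2}$ whenever $\|x-z\|\le1$.

Every contraction satisfies (ii) for large $\beta$, and the norm bounds in (i) and (iii) are normalizations. Condition (iv) is a quantitative AKTT-condition. The ***residual*** is

$$r_n=\operatorname{dist}(Ax_n,Q)+\|x_n-J_\lambda^{B_1}x_n\|+\|x_n-T_nx_n\|.$$

We use three standard facts [3]. Resolvents are firmly nonexpansive. We have $J_\lambda^{N_Q}=P_Q$. Finally, $N_Q$ is monotone and $t(y-P_Qy)\in N_Q(P_Qy)$ for all $t\ge0$.

For $p\ge1$, the ***$p$-variation*** up to time $N$ is

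$$V_p(N)=\max_{1\le n_0<\dots<n_k\le N}\Big(\sum_{i<k}|\gamma_{n_{i+1}}-\gamma_{n_i}|^p\Big)^{1/p}.$$

A ***change*** is an index $i<N$ with $\gamma_{i+1}\ne\gamma_i$. As is usual for $p$-variation [9], put $\sigma_i=V_p(i+1)^p-V_p(i)^p\ge0$. Then $\sigma_i=0$ unless $i$ is a change, and

$$\sum_{i<N}\sigma_i=V_p(N)^p,\qquad|\gamma_{n+m}-\gamma_n|^p\le\sum_{i=n}^{n+m-1}\sigma_i. \tag{2}$$

The second inequality follows by appending $n$ and $n+m$ to a partition of $[1,n]$.

Let $R_p(N,K,V)$ be the supremum of $r_N$ over all admissible data and all step sizes with at most $K$ changes and $V_p(N)\le V$. We allow $K=\infty$. For $x\ge0$ put

$$\Phi_{K,p}(x)=\sum_{j=0}^{K}\frac{x^j}{(j!)^{1+1/p}}.$$

With $y=x^{p/(p+1)}$, we have $\sum_jy^j/j!=e^y$ and $\max_jy^j/j!\ge e^{y/2}/2$. Hence

$$\tfrac14e^{y/2}\le\Phi_{\infty,p}(x)\le e^{2y}. \tag{3}$$

We need two classical results.

**Lemma-Fejér** [20, Ch. II] The sums $\sum_{k=1}^n\sin(kt)/k$ are bounded uniformly in $n$ and $t$. Hence there is an absolute constant $\kappa>0$ such that $\big|\sum_{l<|k|\le l'}\kappa\zeta^k/k\big|\le1/4$ whenever $|\zeta|=1$ and $0\le l<l'$.

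**Lemma-RS** [17] If $l$ is a power of two, there are signs $\epsilon_1,\dots,\epsilon_l\in\{-1,1\}$ with $\big|\sum_k\epsilon_k\zeta^k\big|\le\sqrt{2l}$ for $|\zeta|=1$.

## III. Convergence Results

We begin with the upper bound.

**Theorem 1** Let $1\le p\le2$, $0\le K\le\infty$, $0\le V\le V_0$ and $N\ge2$. Then

$$R_p(N,K,V)\le CN^{-1/2}\,\Phi_{K,p}(CV\log N).$$

Apart from the constants, this cannot be improved, even for linear problems. Call admissible data ***linear*** if $A=I$, $B_1=0$, $Q$ is a closed subspace, all $T_n$ equal one orthogonal operator, and $f$ is constant with value $x_1$.

**Theorem 2** There is $N_0$, depending only on the fixed parameters, with the following property. Let $1\le p\le2$, $0\le K\le\infty$, $0\le V\le V_0$ and $N\ge N_0$. Then there are linear data, and step sizes with at most $K$ changes and $V_p(N)\le V$, such that

$$\operatorname{dist}(x_N,Q)\ge cN^{-1/2}\,\Phi_{K,p}(cV\log N).$$

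The changes are of equal size and equally spaced. For $p=1$ the step sizes are nonincreasing.

The two theorems and (3) give the following laws.

**Corollary** As $N\to\infty$, the worst value of $r_N$ over admissible data is

(i) $\Theta\big(N^{-1/2}(\log N)^K\big)$ for step sizes with at most $K$ changes, $K$ fixed;

(ii) $N^{-1/2}\exp\big(\Theta(\sqrt{\log N})\big)$ for monotone step sizes;

(iii) $N^{-1/2}\exp\big(\Theta((\log N)^{p/(p+1)})\big)$ for step sizes with $V_p(N)\le V$, where $p\in[1,2]$ and $V>0$ are fixed.

Beyond quadratic variation, the exponent itself changes.

**Theorem 3** Let $p>2$, $0<V\le V_0$ and $0<\theta<1/p$. There is a constant $C'$, depending also on $p$ and $\theta$, such that for all large $N$,

$$cVN^{-1/p}\le R_p(N,\infty,V)\le C'N^{-\theta}.$$

The lower bound is realized by linear data.

In Theorem 2 the example depends on $N$. For one fixed run of the algorithm, the answer is as follows.

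**Theorem 4** Let $1\le p\le2$.

(i) If $\sup_NV_p(N)<\infty$, then for all admissible data,
$$r_n\le n^{-1/2}\exp\big(o((\log n)^{p/(p+1)})\big).$$

(ii) For every positive sequence $\varepsilon_n\to0$, there are linear data and step sizes with $\sup_NV_p(N)<\infty$ such that
$$r_n\ge n^{-1/2}\exp\big(\varepsilon_n(\log n)^{p/(p+1)}\big)$$
for infinitely many $n$. For $p=1$ the step sizes are nonincreasing.

## IV. Some Applications

### A. Weighted Averages and Equilibrium Problems

The second algorithm of [16] replaces $T_n$ by $L_n=S_n^{-1}\sum_{k\le n}\omega_kT_k$, where $S_n=\sum_{k\le n}\omega_k$ and the $\omega_k>0$ sum to one. We have

$$L_{n+1}-L_n=\frac{\omega_{n+1}}{S_{n+1}}(T_{n+1}-L_n).$$

So if $\omega_n=O(n^{-2})$, then $\{L_n\}$ satisfies condition (iv) with a suitable $D$, for any nonexpansive $T_k$ fixing $z$. The upper bounds then hold with $\|x_n-L_nx_n\|$ in the residual. The lower bounds apply to both algorithms, since they use a single mapping.

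The operator $B_1$ is arbitrary. Taking it to be the maximal monotone operator of an equilibrium bifunction, as in [16, Section IV-B], we obtain the same upper bounds for equilibrium problems with the constraint $Ax\in Q$.

### B. Split Minimization Problem

The assumption $B_2=N_Q$ cannot be relaxed to $B_2=\partial\varphi$, as the following example shows.

Let $H_1=H_2=\mathbb R^3$, $A=I$, $B_1=0$, $\lambda=1$ and $f\equiv x_1=(1,0,0)$. For small $\varepsilon>0$ put $\delta=\varepsilon N^{-1/2}$ and

$$\varphi(X,Y,Z)=\delta|Y|+\tfrac12Z^2,$$
$$T(X,Y,Z)=\big((1-2\delta^2)X-b\delta Y,\ (1-2\delta)Y+b\delta X,\ \sqrt\delta\,Y\big).$$

Expanding squares shows that $\|T\|\le1$ for $\delta\le1/4$, so $\|x_n\|\le1$. Also $x-\operatorname{prox}_\varphi x=(0,[Y],Z/2)$, where $[Y]$ is the projection of $Y$ onto $[-\delta,\delta]$. Use the step $b$, except in the last $\lceil\sqrt N\rceil$ iterations before $x_N$, where the step is $a$.

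In the first phase, $|Y_n|\le\delta$ by induction. In the second, $|Y_n|$ grows by at most $\delta$ per step, so $|Y_n|\le3\varepsilon$. Since $1-X_{n+1}\le1-X_n+2\delta^2+\delta|Y_n|$, we get $X_n\ge1-9\varepsilon^2$ for $n\le N$. In the second phase it follows that

$$Y_{n+1}\ge Y_n+(b-a)\delta-C\varepsilon\delta-C/N\ge Y_n+\tfrac12(b-a)\delta,$$

for a small fixed $\varepsilon$ and large $N$. Thus $Y_{N-1}\ge c$, and $\|x_N-\operatorname{prox}_\varphi x_N\|\ge Z_N/2\ge cN^{-1/4}$. Here one change already loses a power of $N$.

## V. Conclusion

For admissible data, the worst residual of (1) has exponent $\min\{1/2,1/p\}$ under step sizes of bounded $p$-variation. For $p\le2$, the remaining factor is $\Phi_{K,p}$, up to constants outside and inside its argument. We have not determined the best constant inside $\Phi_{K,p}$ or the factor $N^{o(1)}$ for $p>2$. Other weights $\alpha_n$, and spaces of fixed finite dimension, are left for further work.

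## Appendix A. Proof of Theorem 1

*Proof:* Put

$$e_n=(I-P_Q)Ax_n,\qquad v_n=x_n-\gamma_nA^*e_n,\qquad w_n=(e_n,\,v_n-u_n)\in H_2\times H_1.$$

Steps 1–3 do not involve $p$.

**Step 1.** We show that, for all $n,n'$,

$$\|u_{n'}-u_n\|^2\le\|x_{n'}-x_n\|^2-a\|w_{n'}-w_n\|^2+a^{-1}(\gamma_{n'}-\gamma_n)^2\|w_n\|^2. \tag{4}$$

Write $\gamma=\gamma_{n'}$, $\eta=\gamma_{n'}-\gamma_n$, $d=e_{n'}-e_n$ and $h=\gamma_{n'}e_{n'}-\gamma_ne_n=\gamma d+\eta e_n$. Since $\gamma_ne_n\in N_Q(Ax_n-e_n)$, and likewise for $n'$, monotonicity gives $\langle h,A(x_{n'}-x_n)\rangle\ge\langle h,d\rangle$. This is where $B_2=N_Q$ is used. Hence

$$\begin{aligned}\|v_{n'}-v_n\|^2-\|x_{n'}-x_n\|^2&\le-2\langle h,d\rangle+\|h\|^2\\&=-\gamma(2-\gamma)\|d\|^2-2(1-\gamma)\eta\langle d,e_n\rangle+\eta^2\|e_n\|^2\\&\le-\gamma\|d\|^2+\gamma^{-1}\eta^2\|e_n\|^2.\end{aligned}$$

Firm nonexpansiveness of $J_\lambda^{B_1}$ now gives (4).

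The same computation with $z$ as one of the two points gives $\|u_n-z\|^2\le\|x_n-z\|^2-a\|w_n\|^2$. By induction, all of $x_n$, $u_n$, $T_ju_n$ and $f(x_n)$ lie in the unit ball about $z$. Consequently

$$a\|w_n\|^2\le\alpha_n+\|x_n-z\|^2-\|x_{n+1}-z\|^2.$$

Multiplying by $n$ and summing by parts, we obtain

$$\sum_{n\le N}n\|w_n\|^2\le CN. \tag{5}$$

**Step 2.** Fix $m\ge1$, and put $\Delta_n=\|x_{n+m}-x_n\|$ and $\eta_n=|\gamma_{n+m}-\gamma_n|$. We show that, for $\nu\ge1$,

$$\nu^3\Delta_{\nu+1}^2+\sum_{n\le\nu}n^3\|w_{n+m}-w_n\|^2\le Cm^2\nu+C\sum_{n\le\nu}n^3\eta_n^2\|w_n\|^2. \tag{6}$$

In the formula for $x_{n+m+1}$, replace $\alpha_{n+m}$ and $T_{n+m}$ by $\alpha_n$ and $T_n$. By (iv), this causes an error of at most $Cm/n^2$. With $k=1-2/\beta$, it follows that

$$\Delta_{n+1}\le k\alpha_n\Delta_n+(1-\alpha_n)\|u_{n+m}-u_n\|+Cm/n^2.$$

Put $t=n+\beta$. Apply the Cauchy–Schwarz inequality with the weights $k\alpha_n$, $1-\alpha_n$ and $1/t$, whose sum is $1-1/t$. Then (4) gives

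$$\Delta_{n+1}^2\le\Big(1-\frac1t\Big)\Big[\Big(1-\frac2t\Big)\Delta_n^2-c\|w_{n+m}-w_n\|^2+C\eta_n^2\|w_n\|^2+\frac{Cm^2}{n^3}\Big].$$

After multiplication by $t^2(t-1)$, the coefficient of $\Delta_n^2$ is $(t-1)^2(t-2)$, so these terms telescope. As $\Delta_1\le2$, we obtain (6).

**Step 3.** We reduce the problem to a scalar sequence.

Let $\pi_n=(n/N)^{3/2}\|w_n\|$ for $1\le n\le N$, and $\pi_n=0$ for $n\le0$. By (5), $\sum\pi_n^2\le C$. For $t\le N$ define

$$W_m(t)^2=\sum_{n\le t}|\pi_n-\pi_{n-m}|^2,\qquad E_m(t)^2=\sum_{1\le n\le t-m}|\gamma_{n+m}-\gamma_n|^2\pi_n^2.$$

For $1\le n+m\le N$ we have

$$|\pi_{n+m}-\pi_n|\le(n/N)^{3/2}\|w_{n+m}-w_n\|+\tfrac32m(n+m)^{1/2}N^{-3/2}\|w_{n+m}\|,$$

where the first term is omitted if $n\le0$. Thus (5) and (6) give

$$W_m(t)\le Cm/N+CE_m(t). \tag{7}$$

Next, $\|e_N\|\le\pi_N$, $\|x_N-u_N\|\le2\pi_N$ and $\|x_N-J_\lambda^{B_1}x_N\|\le3\pi_N$. Also

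$$\|x_N-T_Nx_N\|\le\|x_{N+1}-x_N\|+2\alpha_N+\|u_N-x_N\|.$$

Using (6) with $m=1$ and $\nu=N-1$, we conclude that

$$r_N\le C\big(N^{-1}+\pi_N+E_1(N)\big). \tag{8}$$

**Step 4.** We pass from long averages of $\pi_n$ to single values.

Let $M_m(t)^2=m^{-1}\sum_{t-m<n\le t}\pi_n^2$. The triangle inequality gives $M_m(t)\le M_m(t-m)+m^{-1/2}W_m(t)$. The smaller of $M_m(t)$ and $M_m(t-m)$ is at most $M_{2m}(t)$. Hence

$$M_m(t)\le M_{2m}(t)+m^{-1/2}W_m(t). \tag{9}$$

For nonnegative functions $Y$ on $\{1,\dots,N\}$, define

$$(\mathcal IY)(t)=\Big(\sum_{1\le i<t}\sigma_iY(i)^p\Big)^{1/p}.$$

The operator $\mathcal I$ is monotone, subadditive and positively homogeneous, and $\mathcal I^N=0$. Since $p\le2$, Minkowski's inequality in $\ell^{2/p}$ and (2) give

$$E_m(t)^p\le\sum_{i<t}\sigma_i\Big(\sum_{i-m<n\le i}\pi_n^2\Big)^{p/2}=m^{p/2}(\mathcal IM_m)(t)^p. \tag{10}$$

By (7), (9) and (10), there is a constant $C_1$ with $M_m\le M_{2m}+C_1\sqrt m/N+C_1\mathcal IM_m$.

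Put $L=\lceil\log_2N\rceil$ and $Y_l=M_{2^l}+C_1N^{-1}\sum_{0\le i<l}2^{i/2}$. Then

$$Y_0=\pi,\qquad Y_L\le CN^{-1/2},\qquad Y_l\le Y_{l+1}+C_1\mathcal IY_l.$$

Substituting the last inequality into itself gives $Y_l\le\sum_{j\ge0}C_1^j\mathcal I^jY_{l+1}$. Applying this for $l=0,\dots,L-1$, we get

$$\max_{n\le N}\pi_n\le CN^{-1/2}\sum_{j\ge0}\binom{L+j-1}{j}C_1^j\,\mathbf e_j^{1/p},\qquad\mathbf e_j=\sum_{i_1<\dots<i_j<N}\sigma_{i_1}\cdots\sigma_{i_j}. \tag{11}$$

Here $\mathbf e_j\le V^{pj}/j!$, and $\mathbf e_j=0$ for $j>K$. Moreover,

$$\binom{L+j-1}{j}\le\frac{(L+j)^j}{j!}\le\frac{(2L)^j}{j!}+(2e)^j.$$

The terms $(2e)^j$ contribute at most $\sum_j(CV_0)^j/\sqrt{j!}\le C$ to the sum in (11). The others contribute at most $\Phi_{K,p}(CV\log N)$. Finally, $E_1(N)\le V\max_n\pi_n$ by (10), and (8) completes the proof. ■

## Appendix B. Proof of Theorem 2

*Proof:*

**Step 1.** We show that linear data can simulate a chain of filters.

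Let $j\ge0$, and let $h_1,\dots,h_j:\mathbb Z\to\mathbb R$ have finite support in $\{1,2,\dots\}$. Assume that $|\sum_kh_i(k)\zeta^k|\le1/4$ for $|\zeta|=1$. Let $\tau\ge\beta$ be an integer. We construct linear data such that, for any step sizes, there are real numbers $\xi_n^i$ with

$$\xi_n^0=\Xi\ge c\tau^{\beta-1/2}\quad(n\ge\tau),\qquad\xi_n^i=-\sum_{k=1}^{n-1}h_i(k)\gamma_{n-k}\xi_{n-k}^{i-1}\quad(1\le i\le j), \tag{12}$$

$$\operatorname{dist}(x_n,Q)\ge n^{-\beta}|\xi_n^j|. \tag{13}$$

Let $y_{i,n}$ be the standard basis of $\ell^2(\{0,\dots,j\}\times\mathbb Z)$. Define a new symmetric bilinear form by

$$\langle y_{i,n},y_{i,n}\rangle=1,\qquad\langle y_{i-1,n},y_{i,n'}\rangle=h_i(n-n'),$$

with all other pairs orthogonal. Its Gram operator is $I+F+F^*$, where $F$ maps row $i$ to row $i-1$ by convolution with $h_i$. Since $\|F\|\le1/4$, the form is an equivalent inner product. Call the resulting Hilbert space $H$.

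The shift $Ty_{i,n}=y_{i,n+1}$ is orthogonal on $H$. The vectors $y_i=y_{i,0}$ are orthonormal, and we let $Q$ be the orthogonal complement of their span. For $k\ge1$,

$$\langle T^ky_l,y_i\rangle=h_i(k)\ \text{ if }l=i-1,\qquad\langle T^ky_l,y_i\rangle=0\ \text{ otherwise}. \tag{14}$$

Put $m=\lfloor\tau/\beta\rfloor$ and $\delta=2^{1-\beta}\beta^{-1}m^{-1/2}$. Define $\chi_k$, $k\ge0$, by

$$\sum_k\chi_k\zeta^k=\delta(1-\zeta^m)^{\beta-1}(1+\zeta+\dots+\zeta^{m-1}).$$

Then $\|\chi\|_2\le1/\beta$. Let $u\in H$ satisfy $\langle u,y_{0,-k}\rangle=\chi_k$ for $k\ge0$ and be orthogonal to all other basis vectors. The Gram operator is at least $I/2$, so $\|u\|\le\sqrt2/\beta$. Hence $f\equiv x_1=u$ gives linear data, with $z=0$.

Let $\mu_n=\binom{n+\beta-1}{\beta}\le n^\beta$, so that $\mu_0=0$, $\mu_1=1$ and $\mu_{n+1}(1-\alpha_n)=\mu_n$. Put $\xi_n^i=\mu_n\langle x_n,y_i\rangle$, which gives (13). Unfolding (1), we have

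$$\mu_nx_n=\sum_{k=0}^{n-1}(\mu_{n-k}-\mu_{n-k-1})T^ku-\sum_{k=1}^{n-1}\gamma_{n-k}\sum_{l=0}^j\xi_{n-k}^lT^ky_l.$$

Take the inner product with $y_i$ and use (14). For $i\ge1$ this gives the recursion in (12). For $i=0$, the identity $\sum_{n\ge1}(\mu_n-\mu_{n-1})\zeta^n=\zeta(1-\zeta)^{-\beta}$ gives

$$\sum_{n\ge1}\xi_n^0\zeta^n=\frac{\delta\zeta}{1-\zeta}(1+\zeta+\dots+\zeta^{m-1})^\beta.$$

Thus $\xi_n^0=\delta m^\beta$ for $n\ge\beta m$, and (12) follows.

**Step 2.** We show that each change multiplies the signal by a logarithm.

Let $q\ge1$ be an integer and $\ell_i=2^{(q+1)(j-i)}$. Let $t_0<\dots<t_j=N$ satisfy $t_0\ge2\max\{\ell_0,\beta\}$ and $t_i-t_{i-1}\ge2\ell_0$. Suppose that $\gamma_n=g_0$ on $[t_0/2,t_0)$ and $\gamma_n=g_i$ on $[t_{i-1},t_i)$, where $|g_i-g_{i-1}|=s$. Earlier step sizes may be arbitrary.

Apply Step 1 with $\tau=\lfloor t_0/2\rfloor$ and

$$h_i(t_i-t_{i-1}+k)=\kappa/k\qquad(\ell_i<|k|\le\ell_{i-1}/2),$$

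with $h_i=0$ elsewhere. These filters are allowed by Lemma-Fejér.

We claim that $\xi_n^i$ has a constant value $\Xi_i$ for $|n-t_i|\le\ell_i$. This holds for $i=0$. Suppose it holds for $i-1$, and let $n=t_i+r$ with $|r|\le\ell_i$. The recursion (12) reads $\xi^{i-1}$ at the times $t_{i-1}+r-k$, all within distance $\ell_{i-1}$ of $t_{i-1}$. These times precede $t_{i-1}$ if $k>0$ and follow it if $k<0$. Therefore

$$\xi_n^i=\kappa(g_i-g_{i-1})\,\Xi_{i-1}\sum_{\ell_i<k\le2^q\ell_i}\frac1k,$$

which proves the claim. The last sum is at least $q/2$. By (13),

$$\operatorname{dist}(x_N,Q)\ge c\,t_0^{\beta-1/2}N^{-\beta}(\kappa sq/2)^j. \tag{15}$$

**Step 3.** We choose the parameters.

Let $1\le j\le\frac14\log_2N$ and $q=\lfloor(\log_2N)/(2j)\rfloor-1$. Then $q\ge\max\{1,(\log_2N)/(6j)\}$ and $\ell_0\le\sqrt N$. Take

$$t_i=N-(j-i)\lfloor N/(j+1)\rfloor.$$

For $N\ge N_0$ the conditions of Step 2 hold, and $t_0\ge N/(2j+2)\ge4^{-j}N$.

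Put $s=j^{-1/p}\min\{V,b-a\}$. If $p=1$, let $g_i=b-is$. If $p>1$, let $g_i$ alternate between $b$ and $b-s$. Use the step $g_0$ before $t_0$ and the step $g_j$ from $t_{j-1}$ on. There are at most $j$ changes, and $V_p(N)=j^{1/p}s\le V$. Since $j^j\le e^jj!$, inequality (15) gives

$$\operatorname{dist}(x_N,Q)\ge cN^{-1/2}\frac{(c_1V\log N)^j}{(j!)^{1+1/p}} \tag{16}$$

for a constant $c_1>0$. Step 1 with $\tau=N$ gives (16) for $j=0$ as well.

Decrease $c_1$ so that $(c_1V_0\log N)^j/j!\le1$ for all $j>\frac14\log_2N$. The maximum of the right side of (16) over $0\le j\le K$ is then attained at one of the values of $j$ already treated. Since

$$\Phi_{K,p}(x/2)\le2\max_{j\le K}\frac{x^j}{(j!)^{1+1/p}},$$

the theorem follows. ■

## Appendix C. Proof of Theorem 3

*Proof:*

**Step 1.** We prove the lower bound.

Let $l\in(N/4,N/2]$ be a power of two, and take the signs $\epsilon_k$ from Lemma-RS. Apply Step 1 of Appendix B with $j=1$, $\tau=\lfloor N/2\rfloor$ and $h_1(k)=\epsilon_k/(4\sqrt{2l})$ for $1\le k\le l$.

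Put $g=(a+b)/2$ and $s=\frac12N^{-1/p}\min\{V,b-a\}$. Let $\gamma_{N-k}=g\pm s\epsilon_k$ for $1\le k\le l$, with one common choice of sign, and let $\gamma_n=g$ otherwise. Then $V_p(N)\le2sN^{1/p}\le V$. By (12),

$$\xi_N^1=-\Xi\Big(g\sum_kh_1(k)\pm\frac{s\sqrt l}{4\sqrt2}\Big).$$

Choose the sign so that the two terms do not cancel. Then (13) gives $\operatorname{dist}(x_N,Q)\ge cs\ge cVN^{-1/p}$.

**Step 2.** We prove an embedding inequality.

From here on, constants may also depend on $p$ and $\theta$. In the notation of Appendix A, put $\Lambda(t)=\sup_{m\ge1}m^{-\theta}W_m(t)$. Since $W_m(t)\le2\|\pi\|_2\le C$, this is finite, and (7) gives

$$\Lambda(t)\le CN^{-\theta}+C\sup_mm^{-\theta}E_m(t). \tag{17}$$

For $k=1,2,4,\dots$ let

$$G_k(n)=\frac1{2k}\sum_{n-k<i\le n}(\pi_i-\pi_{i-k}).$$

This is the difference of the backward means of $\pi$ of lengths $k$ and $2k$. Hence $\pi=\sum_kG_k$ pointwise. On $(-\infty,t]$ we have $\|G_k\|_2\le W_k(t)$ and $\|G_k\|_\infty\le k^{-1/2}W_k(t)$. Therefore $\|G_k\|_q\le k^{-1/p}W_k(t)$, where $1/q=1/2-1/p$.

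Fix $m$, and write $\eta_n=|\gamma_{n+m}-\gamma_n|$. Let $S\subset[1,t]$ be a set on which $\eta_n\le v$ and $\sum_{n\in S}\eta_n^p\le mv^p$. Hölder's inequality gives

$$\|\eta\pi\|_{\ell^2(S)}\le v\sum_{k}\min\{1,(m/k)^{1/p}\}W_k(t)\le Cv\,m^\theta\Lambda(t), \tag{18}$$

because $0<\theta<1/p$. By (2), the conditions on $S$ hold whenever the $\sigma_i$ with $i\in\bigcup_{n\in S}[n,n+m)$ sum to at most $v^p$.

**Step 3.** We prove the upper bound.

Fix a small $v>0$ and put $t_0=1$. Let $t_{j+1}$ be the first $t\in(t_j,N]$ with $\sum_{t_j\le i<t}\sigma_i>v^p$, or $N$ if there is none. This reaches $N$ after at most $1+(V_0/v)^p$ stages.

For $t=t_{j+1}-1$, split the sum defining $E_m(t)$ at $n=t_j$. Apply (18) with $V$ to the first part and with $v$ to the second. Then (17) gives

$$\Lambda(t)\le CN^{-\theta}+CV\Lambda(t_j)+Cv\Lambda(t).$$

Choose $v$ so that $Cv\le1/2$, and absorb the last term.

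The quantity $E_m(t_{j+1})$ involves only those $\pi_n$ with $n\le t$. So (17) and (18) also give $\Lambda(t_{j+1})\le CN^{-\theta}+CV\Lambda(t)$. Altogether,

$$\Lambda(t_{j+1})\le C\big(N^{-\theta}+\Lambda(t_j)\big).$$

As $\Lambda(1)\le CN^{-\theta}$ and the number of stages is bounded, $\Lambda(N)\le CN^{-\theta}$. Finally,

$$\pi_N\le\sum_{k=1,2,4,\dots}k^{\theta-1/2}\Lambda(N)\le C\Lambda(N),$$

and $E_1(N)\le CV\Lambda(N)$ by (18). Now apply (8). ■

## Appendix D. Proof of Theorem 4

*Proof:* (i) Choose $V_0\ge\sup_NV_p(N)$. Given $\varepsilon\in(0,V_0]$, choose $n_0$ with $\sum_{i>n_0}\sigma_i\le\varepsilon^p$. At most $n_0$ indices of any product in $\mathbf e_j$ lie in $[1,n_0]$. Hence

$$\mathbf e_j\le\sum_{k\le\min\{j,n_0\}}\frac{V_0^{pk}}{k!}\,\frac{\varepsilon^{p(j-k)}}{(j-k)!}\le\Big(\frac{V_0}{\varepsilon}\Big)^{pn_0}\frac{(2\varepsilon^p)^j}{j!}.$$

Inserting this in (11) gives $r_N\le C''N^{-1/2}\Phi_{\infty,p}(C\varepsilon\log N)$. Here $C''$ is independent of $N$, and $C$ is independent of $\varepsilon$. The assertion follows from (3).

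(ii) Let $V^{(k)}=2^{-k}(b-a)$ for $k\ge1$, and choose rapidly increasing integers $N_k$. For each $k$, take the example of Theorem 2 with $N=N_k$, $K=\infty$ and $V=V^{(k)}$. Write its step sizes as $b-\phi_n^{(k)}$, so that $0\le\phi_n^{(k)}\le V^{(k)}$.

Put $\gamma_n=b-\sum_k\phi_n^{(k)}$. This sequence lies in $[a,b]$, has $p$-variation at most $b-a$, and is nonincreasing if $p=1$.

The $k$th example has $t_0\ge cN_k/\log N_k$, so we may arrange that $t_0/2>N_{k-1}$. On $[t_0/2,N_k]$, the sequence $\gamma_n$ then differs from $b-\phi_n^{(k)}$ by a constant. Thus (15) remains valid for that example.

Form the Hilbert direct sum of the examples, multiplying the $k$th anchor by $2^{-k}$. The resulting data are linear, and the iteration acts separately on the summands. By (3),

$$r_{N_k}\ge c\,2^{-k}N_k^{-1/2}\exp\big(c(V^{(k)}\log N_k)^{p/(p+1)}\big).$$

Since $\varepsilon_n\to0$, this exceeds the required bound once each $N_k$ is chosen large enough. ■

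## References

[1] Aoyama, K., Kimura, Y., Takahashi, W., Toyoda, M.: Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space. Nonlinear Anal. **67**, 2350–2360 (2007)

[2] Byrne, C., Censor, Y., Gibali, A., Reich, S.: The split common null point problem. J. Nonlinear Convex Anal. **13**, 759–775 (2012)

[3] Bauschke, H. H., Combettes, P. L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)

[4] Boţ, R. I., Meier, D.: A strongly convergent Krasnosel'skiĭ–Mann-type algorithm for finding a common fixed point of a countably infinite family of nonexpansive operators in Hilbert spaces. J. Comput. Appl. Math. **395**, 113589 (2021)

[5] Byrne, C.: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441–453 (2002)

[6] Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)

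[7] Cheval, H.: Rates of asymptotic regularity of the Tikhonov–Mann iteration for families of mappings. arXiv:2304.11366 (2023)

[8] Firmino, P., Leuştean, L.: Quantitative asymptotic regularity of the VAM iteration with error terms for m-accretive operators in Banach spaces. arXiv:2402.17947 (2024)

[9] Friz, P. K., Victoir, N. B.: Multidimensional Stochastic Processes as Rough Paths. Cambridge University Press (2010)

[10] Kazmi, K. R., Rizvi, S. H.: An iterative method for split variational inclusion problem and fixed point problem for a nonexpansive mapping. Optim. Lett. **8**, 1113–1124 (2014)

[11] Halpern, B.: Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. **73**, 957–961 (1967)

[12] Leuştean, L., Pinto, P.: Rates of asymptotic regularity for the alternating Halpern–Mann iteration. arXiv:2206.02226 (2022)

[13] Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405–418 (2021)

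[14] Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)

[15] Moudafi, A.: Split monotone variational inclusions. J. Optim. Theory Appl. **150**, 275–283 (2011)

[16] Nimana, N., Petrot, N.: Viscosity approximation methods for split variational inclusion and fixed point problems in Hilbert spaces. In: Proceedings of the International MultiConference of Engineers and Computer Scientists (2014)

[17] Rudin, W.: Some theorems on Fourier coefficients. Proc. Amer. Math. Soc. **10**, 855–859 (1959)

[18] Sabach, S., Shtern, S.: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640–660 (2017)

[19] Sulaver, E.: Strong viscosity convergence and weight-dependent rates for countable W-mapping systems. arXiv:2612.42517

[20] Zygmund, A.: Trigonometric Series, Vol. I, 2nd ed. Cambridge University Press (1959)
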